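# The Price of No Feedback in a Multi-Stream Preemptive Queue with Dependent Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source observes $M$ streams and sends packets at Poisson epochs into a bufferless preemptive queue, without feedback. The service times may be arbitrarily dependent, but they do not depend on packet contents. We compare the average age with that of the best assignment of streams to packets in hindsight. For the total age, choosing each stream uniformly at random loses at most the factor $(1+q)/(1-q)<2.164$, where $q=(1-1/M)^M$. This factor is optimal: on suitable stationary ergodic service processes, every scheme without feedback loses almost as much, even if it knows the law of the process and codes arbitrarily across streams. Here samples are independent, each fills one packet, and decoding is exact. For weighted sums of ages, we determine the worst-case loss within an absolute constant for every weight vector. Its supremum over the weights is $(2+o(1))\ln M/\ln\ln M$, whereas feedback keeps the loss bounded. Over the larger class of networks with arbitrary content-independent delays and losses, random selection with suitable probabilities is exactly minimax optimal for every weight vector.

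## I. Introduction

The freshness of status updates is commonly measured by the Age of Information [1], [2]. If the latest sample of stream $i$ known to the monitor at time $t$ was taken at time $u$, the age of that stream is $\Delta_i(t)=t-u$. For $M$ streams with weights $w_i\ge0$ summing to one, the average age is

$$\Delta_w=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\sum_{i=1}^M w_i\Delta_i(t)\,dt. \tag{1}$$

Equal weights correspond to the total age, and unequal weights express priorities.

Najm and Telatar [3] studied a source that generates packets at Poisson rate $\lambda$ and devotes each one to stream $i$ with probability $p_i$. We call this rule *random selection*. Each new packet preempts the one in service. For i.i.d. service times distributed as $S$, they showed that stream $i$ has average age

$$\frac1{p_i\lambda P_\lambda},\qquad P_\lambda=\mathbb E\,e^{-\lambda S}. \tag{2}$$

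They deduced that the uniform $p$ minimizes the total age among random selection rules. This leaves open how good random selection is among all schemes without feedback, and what happens when service times are dependent, as they are under outages and congestion.

In this paper we answer both questions in the worst case over service processes that do not depend on packet contents. The benchmark is the best assignment of streams to packets in hindsight. The competing schemes may know the law of the service process, and may apply any code to independent, packet-sized samples that must be decoded exactly. We prove the following.

- For equal weights, the worst-case loss is exactly $(1+q)/(1-q)$ with $q=(1-1/M)^M$. It tends to $(e+1)/(e-1)$, and uniform random selection attains it (Theorem 2).
- For general weights, the loss is given within an absolute constant by an explicit convex program. For the worst weights it is $(2+o(1))\ln M/\ln\ln M$ (Theorem 3). With feedback it is bounded (Proposition 1).
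- If the queue is replaced by an arbitrary network of content-independent delays and losses, then for every weight vector some random selection rule is exactly minimax optimal (Theorem 1).

The analysis of [3] has been extended to joint ages under stationary inputs [4] and to probabilistic preemption [5]. These works evaluate given policies. Randomized scheduling is within a factor two of optimal on memoryless channels [6], and Theorem 3 shows that no constant factor survives dependence. With feedback, maximum-age-first scheduling has sample-path optimality properties [7]. Competitive ratios were studied in [8] for an adversary who controls a separate channel for each user; there the ratio grows at least linearly in the number of users. Lower bounds without feedback, for uncoded packets and independent errors, appear in [9]. Coding does not help a single stream of packet-sized samples on an erasure channel [10], but it can help several streams [11]. A converse for our problem must therefore cover codes.

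Our upper bounds adapt the proof of the "123 theorem" of Alon and Yuster [12]. The converse averages over time scales, in the spirit of the entropy decrement argument [13]. The choice of scales in Theorem 3 is a standard device of interpolation theory [14].

Section II defines the model. Section III proves four lemmas and derives the results from them.

## II. System Model

Packets are generated at the epochs $0<t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. We set $t_n=0$ for $n\le0$. A *network* delivers packet $n$ at a time $t'_n\in[t_n,\infty]$. The delivery times may have any joint law with the epochs. Together with the epochs, they are independent of the sample values and of the source's private randomness. A *preemptive queue* is a network specified by service times $S_n\ge0$: we have $t'_n=t_n+S_n$ if $t_n+S_n\le t_{n+1}$, and $t'_n=\infty$ otherwise.

A *scheme* takes samples $U_1,U_2,\dots$ at times $0<u_1\le u_2\le\cdots$, finitely many in any bounded interval. Sample $j$ belongs to stream $i(j)$. The values are independent and uniform on a finite alphabet with at least two letters. Packet $X_n$ is one letter of the same alphabet, and is an arbitrary function of the samples taken up to $t_n$.

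The sampling times, streams and encoding functions are the *choices* of the scheme. They may depend on the law of the network, on all the epochs and on private randomness. They may not depend on the sample values or the delivery times. The monitor is told these choices and the index of each delivered packet. It knows $U_j$ at time $t$ if $U_j$ is a function of the packets delivered by $t$. All ages start at zero.

A *labelling* assigns a stream to each packet, which then carries a fresh sample of that stream. The benchmark $\Delta_w^*$ is obtained from (1) by minimizing the integral over labellings, separately for each horizon and each realization of the network. Note that $\Delta_w^*\ge1/\lambda$. The *price of no feedback* is

$$\rho_{\rm q}(w)=\sup_{\text{preemptive queues}}\ \inf_{\text{schemes}}\ \frac{\Delta_w}{\Delta_w^*},$$

where the supremum is restricted to $\Delta_w^*<\infty$. Taking the supremum over all such networks defines $\rho_{\rm net}(w)\ge\rho_{\rm q}(w)$.

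Finite horizons are described by *patterns*. A pattern is a finite list of packets with generation and delivery times $0<g_l\le d_l\le1$. It is *instantaneous* if $g_l=d_l$ for all $l$. Put

$$N(s,t)=\#\{l:\ s<g_l,\ d_l\le t\}.$$

Given a labelling $c$, let $N_i(s,t)$ count only the packets labelled $i$. All double integrals below are over $0<s<t<1$. The area under the age curve of stream $i$, the cost of $c$, and the optimal cost are

$$D_i=\iint\mathbf 1\{N_i=0\},\qquad C(c)=\sum_iw_iD_i,\qquad C^*=\min_cC(c).$$

All three lie in $(0,1/2]$. Random selection has expected cost

$$C_p=\sum_iw_i\,a(p_i),\qquad a(x)=\iint(1-x)^{N},$$

with $0^0=1$. The function $a$ is continuous, convex and nonincreasing on $[0,1]$. Finally, define

$$A_k=\iint\mathbf 1\{N<k\},\qquad \alpha_n=\frac1n\sum_{k=1}^nA_k=\frac1n\iint(n-N)_+.$$

Both sequences are nondecreasing and lie in $(0,1/2]$.

## III. Age of a Multi-Stream Preemptive Queue without Feedback

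The main results rest on four lemmas. The first two concern a fixed pattern.

**Lemma 1.** *For all integers $r,k\ge1$, we have $A_{rk}\le(2r-1)A_k$.*

*Proof.* We follow the deletion argument of [12]. The count $N$ is monotone under inclusion of intervals, and $N(s,u)\ge N(s,t)+N(t,u)$ for $s<t<u$.

For a finite set $V\subset[0,1]$, let $G_k$ be the graph on $V$ that joins $s<t$ when $N(s,t)<k$. Let $x_0$ be a vertex of maximum degree $d$ in $G_k$. Every clique of $G_k$ then has at most $d+1$ vertices.

Define $x_{m+1}$ as the first point of $V$ after $x_m$ with $N(x_m,x_{m+1})\ge k$, or as $\infty$ if there is none. Each set $V\cap[x_m,x_{m+1})$ is a clique of $G_k$, and $N(x_0,y)\ge rk$ for $y\ge x_r$. So the neighbours of $x_0$ in $G_{rk}$ to its right lie in $r$ cliques. The first of these consists of $x_0$ and neighbours of $x_0$ in $G_k$. The same holds on the left. Hence the degree of $x_0$ in $G_{rk}$ is at most

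$$d+2(r-1)(d+1)=(2r-1)d+2(r-1).$$

Deleting $x_0$ and using induction gives $|E(G_{rk})|\le(2r-1)|E(G_k)|+2(r-1)|V|$. Now take $V=\{1/n,2/n,\dots,1\}$, divide by $n^2$ and let $n\to\infty$. The normalized edge counts converge to $A_{rk}$ and $A_k$, because the corresponding regions are finite unions of polygons. ∎

**Lemma 2.** *Let $n\ge1$ be an integer.*

*(i) Some labelling with $n$ labels has $\sum_iD_i=n\alpha_n$.*

*(ii) For every labelling and all integers $m_i\ge0$ with $\sum_im_i\ge n$,*
$$n\alpha_n\le\sum_im_i^2D_i.$$

*(iii) For $0<x\le1$ and $q=(1-x)^n$,*
$$a(x)\le\frac{1+q}{1-q}\,\alpha_n\le\Big(1+\frac2{nx}\Big)\alpha_n.$$

*Proof.* (i) Process the packets in order of delivery. Keep a list of the $n$ most recently generated packets among those processed, breaking ties in a fixed way. A packet that enters the list takes the label of the packet it displaces, or an unused label if the list is not full. Other packets are labelled arbitrarily.

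The labels in the list are always distinct. The packets counted by $N(s,t)$ are the freshest ones delivered by $t$, so they carry $\min(N,n)$ distinct labels. Thus $\sum_i\mathbf 1\{N_i=0\}=(n-N)_+$, and integration gives (i).

(ii) Lemma 1, applied to the packets labelled $i$, gives

$$\iint\mathbf 1\{N_i<r\}\le(2r-1)D_i. \tag{3}$$

Summing over $r\le m_i$ yields $\iint(m_i-N_i)_+\le m_i^2D_i$. The claim follows because $(n-N)_+\le\sum_i(m_i-N_i)_+$.

(iii) Use the labelling from (i). The inequality of arithmetic and geometric means gives

$$(1-x)^N=\prod_{i=1}^n\big(q^{N_i}\big)^{1/n}\le\frac1n\sum_{i=1}^nq^{N_i}.$$

Since $q^{N_i}=\sum_{r\ge1}(1-q)q^{r-1}\mathbf 1\{N_i<r\}$, inequality (3) gives

$$\iint q^{N_i}\le D_i\sum_{r\ge1}(1-q)q^{r-1}(2r-1)=\frac{1+q}{1-q}\,D_i.$$

Averaging over $i$ proves the first bound. The second follows from $q\le1/(1+nx)$. ∎

The next lemma gives a condition under which coded packets do no better than labelled ones. Fix the choices of a scheme, and normalize entropy so that $H(U_j)=1$. Write $U^{j}=(U_1,\dots,U_j)$ and

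$$\iota_n(j)=I(U_j;X_n\mid U^{j-1}).$$

The chain rule gives $\sum_j\iota_n(j)=H(X_n)\le1$, so at most one $j$ has $\iota_n(j)>1/2$. Define the *label* $c_n$ of packet $n$ to be $i(j)$ for that $j$, and to be $1$ if there is none.

**Lemma 3.** *Let $n<n_1<\dots<n_L$, and suppose that*

$$\zeta:=\sum_{l=2}^L\ \sum_{j:\ t_n<u_j\le t_{n_{l-1}}}\iota_{n_l}(j)<\frac12.$$

*Suppose that a sample $U_j$ with $u_j>t_n$ is a function of $X_1,\dots,X_n$ and $(X_{n_l})_{l\in\mathcal A}$, where $\mathcal A\subset\{1,\dots,L\}$. Then some $l\in\mathcal A$ has $t_{n_l}\ge u_j$ and $c_{n_l}=i(j)$.*

*Proof.* Packets generated before $u_j$ are functions of $U^{j-1}$. With $\mathcal A'=\{l\in\mathcal A:t_{n_l}\ge u_j\}$, we therefore have

$$I\big(U_j;(X_{n_l})_{l\in\mathcal A'}\mid U^{j-1}\big)=1.$$

In particular $\mathcal A'$ is nonempty. Let $h=\min\mathcal A'$, and expand by the chain rule in increasing order of $l$. The first term is $\iota_{n_h}(j)$.

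For $l>h$, both $U^j$ and the earlier packets in the expansion are functions of the samples taken up to $t_{n_{l-1}}$. The term for $l$ is therefore at most

$$H(X_{n_l}\mid U^{j-1})-H(X_{n_l}\mid U_k:u_k\le t_{n_{l-1}})=\sum_{k\ge j:\ u_k\le t_{n_{l-1}}}\iota_{n_l}(k).$$

These terms sum to at most $\zeta$. Hence $\iota_{n_h}(j)>1/2$, so $c_{n_h}=i(j)$. ∎

We now turn lower bounds for random selection into lower bounds for all schemes. The network plays a hard pattern at a random time scale. At most scales, Lemma 3 applies and the labels of the delivered packets are nearly i.i.d.

**Lemma 4.** *Suppose that for every probability vector $p$ some pattern has $C_p>\rho C^*$. Then for every $\rho'<\rho$ there is a network with $\Delta_w^*<\infty$ in which every scheme has $\Delta_w\ge\rho'\Delta_w^*$.*

*If the patterns can be taken instantaneous, the network can be a preemptive queue whose service times take two finite values, are stationary and ergodic, and are independent of the epochs.*

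*Proof.* **Step 1: a mixture of patterns.** The open sets $\{p:C_p>\rho C^*\}$ cover the simplex, so finitely many of them suffice. We use the following case of the minimax theorem [15]: if the maximum of finitely many continuous convex functions is positive on a compact convex set, then so is some convex combination of them. It provides a finitely supported distribution $\mu$ on patterns such that

$$\mathbb E_\mu C_p\ge\rho\,\bar C\quad\text{for all }p,\qquad\text{where }\bar C=\mathbb E_\mu C^*>0. \tag{4}$$

**Step 2: the network.** Fix $\epsilon>0$. The cost of a labelling is continuous in the generation times, the delivery times and the horizon. So, for a large integer $B$, we can attach to the packets of each pattern in the support of $\mu$, in order of generation, integers

$$0\le b_1<\dots<b_L\le B-2,\qquad b_l\ge b_{l-1}+2,$$

with the following property.

> (P) Move each packet $l$ to a positive generation time within $2/B$ of $b_l/B$, keeping its delay $d_l-g_l$, and move the horizon by at most $2/B$. Then the cost of every labelling changes by at most $\epsilon$.

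Let $r_0$ and $K$ be large integers, to be fixed below, with $B^{r_0}\ge M$. Divide the packet indices into consecutive i.i.d. *frames*. Each frame draws a pattern from $\mu$. Independently, it draws a *level* $r\in\{r_0,\dots,r_0+K-1\}$ with probability proportional to $B^{-2r}$.

A frame of level $r$ has $F=B^{r+1}$ packets, divided into cells $0,\dots,B-1$ of $\ell=B^r$ packets each. It *starts at $n$* if its packets are $n+1,\dots,n+F$. Write $F_{\max}=B^{r_0+K}$. Within a frame the network acts as follows.

- For each $l$, it picks an index $n_l$ uniformly and independently from cell $b_l$, and delivers that packet after the delay $(d_l-g_l)F/\lambda$.
- It delivers the last $M$ packets immediately.
- It loses all other packets.

We take the stationary version of this regenerative sequence, independent of the epochs. It is ergodic. For every $n$, a frame of level $r$ starts at $n$ with probability $\gamma/F^2$, where $\gamma>0$ depends on neither $n$ nor $r$.

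For a frame starting at $n$, let $\mathcal G$ be the event that $|\lambda(t_{n+k}-t_n)-k|\le\ell$ for all $0\le k\le F$. Kolmogorov's inequality gives

$$\mathbb P(\mathcal G^c)\le F/\ell^2\le B^{1-r_0}.$$

On $\mathcal G$, property (P) applies in the rescaled time $\lambda(t-t_n)/F$, with either $t_{n+F}$ or $t_{n+F-M}$ as the horizon.

For instantaneous patterns we use a preemptive queue instead. Packets meant to be delivered get service time $0$, and the others get $4F_{\max}/\lambda$. On $\mathcal G$, every gap in the frame is at most $(2\ell+1)/\lambda$, so the others are all preempted. Extra deliveries outside $\mathcal G$ can only help the benchmark, and our lower bound will use only $\mathcal G$. The remaining steps therefore cover both cases.

**Step 3: the benchmark.** Label the packets $n_l$ optimally for their pattern, and label the last $M$ packets of each frame $1,\dots,M$. Consider a frame starting at $n\ge M$, with duration $Y=t_{n+F}-t_n$. Its initial ages are at most $t_n-t_{n-M}$. Its contribution to the integral in (1) is therefore at most

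$$(F/\lambda)^2(C^*+\epsilon)+Y(t_n-t_{n-M})+Y^2\mathbf 1_{\mathcal G^c}. \tag{5}$$

The second term has mean $FM/\lambda^2$. For the third, use the Cauchy–Schwarz inequality and $\mathbb EY^4\le24(F/\lambda)^4$. For large $r_0$, the mean of (5) is then at most $(F/\lambda)^2(\bar C+2\epsilon)$ at every level.

The bound (5) is independent of $t_{n-M}$, and the frame meets $[0,\tau]$ only if $t_{n-M}\le\tau$. Moreover, $\sum_{n\ge M}\mathbb P(t_{n-M}\le\tau)=1+\lambda\tau$. The time before the first such frame has finite expected cost. Summing over $n$ and $r$ gives

$$\Delta_w^*\le\frac{\gamma K}{\lambda}(\bar C+2\epsilon). \tag{6}$$

**Step 4: an arbitrary scheme.** Let $\pi_n^r$ be the empirical distribution of the labels $c_{n+1},\dots,c_{n+B^r}$. Then $\pi_n^{r+1}$ is the average of the $B$ vectors $\pi^r_{n+b\ell}$, and

$$V_{n,r}:=\frac1B\sum_{b=0}^{B-1}\|\pi^r_{n+b\ell}-\pi_n^{r+1}\|_2^2=\frac1B\sum_{b=0}^{B-1}\|\pi^r_{n+b\ell}\|_2^2-\|\pi_n^{r+1}\|_2^2.$$

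Let $m_n^r$ be the sum of $\iota_n(j)$ over the samples with $t_{n-B^{r+1}}<u_j\le t_{n-B^r}$. These intervals are disjoint for different $r$, so $\sum_rm_n^r\le1$. Put

$$Z_{n,r}=\frac1\ell\sum_{k=n+1}^{n+F}m_k^r.$$

Sum over $1\le n\le\bar n$ and over the $K$ levels. For every realization of the scheme's choices,

$$\sum_{n,r}V_{n,r}\le\bar n+KF_{\max},\qquad\sum_{n,r}Z_{n,r}\le B(\bar n+F_{\max}). \tag{7}$$

For the first bound, shifting $n$ by $b\ell$ changes $\sum_n\|\pi_n^r\|_2^2$ by at most $F_{\max}$, and the unshifted sums telescope in $r$. For the second, each $m_k^r$ is counted with total weight at most $F/\ell=B$.

Condition on a frame of level $r$ starting at $n\le\bar n$. This event and the frame's random draws are independent of the epochs and of the scheme's choices. Given those choices and the pattern, the labels $c=(c_{n_1},\dots,c_{n_L})$ are independent, with laws $\pi^r_{n+b_l\ell}$. Their total variation distance from i.i.d. labels of law $\pi_n^{r+1}$ is at most

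$$\sum_{b=0}^{B-1}\|\pi^r_{n+b\ell}-\pi_n^{r+1}\|_1\le B\sqrt{MV_{n,r}}.$$

Applying (4) with $p=\pi_n^{r+1}$ gives

$$\mathbb E\,C(c)\ge\rho\bar C-B\,\mathbb E\sqrt{MV_{n,r}}.$$

Next, $n_l-F\le n$ and $n_{l-1}\le n_l-\ell$. So the quantity $\zeta$ of Lemma 3 is at most $\sum_lm^r_{n_l}$, and Markov's inequality gives $\mathbb P(\zeta\ge1/2)\le2\,\mathbb EZ_{n,r}$.

Suppose that $\mathcal G$ holds and $\zeta<1/2$. By Lemma 3, each age during $[t_n,t_{n+F-M}]$ is at least the age produced by the labelling $c$, started from zero at $t_n$. By (P), the frame contributes at least $(F/\lambda)^2(C(c)-\epsilon)$.

Take $\tau=(1+\epsilon)\bar n/\lambda$, so that $\mathbb P(t_{\bar n+F_{\max}}>\tau)\to0$ as $\bar n\to\infty$. The frame's expected contribution within $[0,\tau]$ is at least $(F/\lambda)^2$ times

$$\rho\bar C-\epsilon-B^{1-r_0}-2\,\mathbb EZ_{n,r}-B\,\mathbb E\sqrt{MV_{n,r}}-o(1).$$

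By (7) and Jensen's inequality, the average of this expression over $n$ and $r$ is at least

$$\rho\bar C-\epsilon-B^{1-r_0}-2B/K-B\sqrt{M/K}-o(1).$$

Choose $r_0$ and $K$ so that $B^{1-r_0}+2B/K+B\sqrt{M/K}\le\epsilon$. This choice does not depend on the scheme. Multiplying each contribution by $\gamma/F^2$ and summing gives

$$\Delta_w\ge\frac{\gamma K}{\lambda}\cdot\frac{\rho\bar C-2\epsilon}{1+\epsilon}.$$

For small $\epsilon$, comparison with (6) completes the proof. ∎

**Theorem 1.** *For every weight vector $w$,*

$$\rho_{\rm net}(w)=\min_p\ \sup_{\text{patterns}}\frac{C_p}{C^*}. \tag{8}$$

*Random selection with a minimizing $p$ satisfies $\Delta_w\le\rho_{\rm net}(w)\Delta_w^*$ in every network. Moreover,*

$$\rho_{\rm q}(w)\ge\min_p\ \sup_{\text{instantaneous patterns}}\frac{C_p}{C^*}. \tag{9}$$

*The bound (9) holds even for two-valued stationary ergodic service times independent of the epochs.*

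*Proof.* The suprema are lower semicontinuous in $p$, so the minima exist. Condition on all generation and delivery times. The packets delivered by time $\tau$ form a pattern after division by $\tau$. The expected integral in (1) is then $\tau^2C_p$ for random selection, and the benchmark's integral is $\tau^2C^*$. Taking expectations proves the upper bound. Lemma 4 gives both lower bounds. ∎

The minimizing $p$ depends only on $w$. Thus memory, coding and knowledge of the statistics do not improve the worst-case guarantee over networks. For the total age, we can evaluate the guarantee exactly, and preemptive queues are already the worst case.

**Theorem 2.** *Let $w_i=1/M$ for all $i$, and let $q=(1-1/M)^M$. Then*

$$\rho_{\rm q}(w)=\rho_{\rm net}(w)=\frac{1+q}{1-q}<\frac{e+1}{e-1}.$$

*Uniform random selection achieves this guarantee in every network.*

*Proof.* Lemma 2(ii) with all $m_i=1$ gives $C^*\ge\alpha_M$. For uniform $p$, Lemma 2(iii) then gives

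$$C_p=a(1/M)\le\frac{1+q}{1-q}\,C^*.$$

For the lower bound, put $M$ instantaneous packets at each of the times $1/K,\dots,(K-1)/K$. Then $C^*=1/(2K)$. By convexity of $a$, every $p$ satisfies

$$C_p\ge a(1/M)=\frac1{2K}+\sum_{r=1}^{K-1}\frac{K-r}{K^2}\,q^r.$$

As $K\to\infty$, the ratio of the right side to $C^*$ tends to $1+2q/(1-q)$. Now apply Theorem 1. ∎

For $M=1$ the price is $1$, in agreement with [10], and for $M=2$ it is $5/3$. With instantaneous acknowledgements in a preemptive queue, always sampling the stalest stream produces the labelling of Lemma 2(i). The benchmark in Theorem 2 is therefore attained by a causal rule with feedback.

We turn to priorities. For $y>0$, define

$$\Phi_p(y)=\sum_i\frac{w_i}{1+yp_i},\qquad\Phi(y)=\min_p\Phi_p(y),\qquad\kappa(w)=\min_p\sup_{y>0}\frac{\Phi_p(y)}{\Phi(y)}.$$

The last expression is a convex program in $p$. It asks for one allocation that works well for every number $y$ of deliveries.

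**Theorem 3.**

*1) For every $w$,*
$$\tfrac12\kappa(w)\le\rho_{\rm q}(w)\le\rho_{\rm net}(w)\le800\,\kappa(w).$$

*2) As $M\to\infty$, both $\sup_w\rho_{\rm q}(w)$ and $\sup_w\rho_{\rm net}(w)$ equal*
$$(2+o(1))\frac{\ln M}{\ln\ln M}.$$

*Random selection achieves the upper bounds.*

*Proof.* By Theorem 1 it suffices to consider patterns. In the upper bounds, the $D_i$ refer to an optimal labelling.

*Lower bound in 1).* Fix $y$, and let $p^*$ attain $\Phi(y)$. For each stream $i$, include $\lfloor yp_i^*\rfloor$ instantaneous packets that cut $[0,1]$ into equal parts. Then

$$C^*\le\sum_i\frac{w_i}{2(1+\lfloor yp_i^*\rfloor)}\le\Phi(y).$$

A stream that receives $z$ packets has area at least $1/(2(1+z))$. The pattern has at most $y$ packets, so Jensen's inequality gives $C_p\ge\Phi_p(y)/2$ for every $p$.

*Upper bound in 1).* Parts (i) and (ii) of Lemma 2, with all $m_i=2$, give $\alpha_{2n}\le2\alpha_n$. So $\alpha_n/n$ is nonincreasing along powers of two, and it tends to zero. Set $n_1=1$, and let $n_{r+1}$ be the least power of two $n$ such that

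$$\alpha_n\ge4\alpha_{n_r}\qquad\text{and}\qquad\frac{\alpha_n}{n}\le\frac{\alpha_{n_r}}{4n_r}. \tag{10}$$

Stop when there is none, which happens eventually because $\alpha_n\le1/2$. We claim that every power of two $n$ satisfies

$$\alpha_n\le8\max_r\ \alpha_{n_r}\min(1,n/n_r).$$

Let $r$ be the last index with $n_r\le n$. The claim is clear if $\alpha_n<4\alpha_{n_r}$. Otherwise $n_{r+1}$ exists. Then $n_{r+1}/2\ge n$ satisfies the first condition in (10), so it fails the second. Hence

$$\frac{\alpha_{n_{r+1}}}{n_{r+1}}>\frac{\alpha_{n_r}}{8n_r}\ge\frac{\alpha_n}{8n},$$

which proves the claim.

For $x>0$, apply Lemma 2(iii) with the largest power of two $n\le1/x$. This gives

$$a(x)\le5\alpha_n\le80\sum_r\frac{\alpha_{n_r}}{1+xn_r}.$$

The bound on $a(x)$ extends to $x=0$ by continuity. For the $p$ that attains $\kappa(w)$, it follows that

$$C_p\le80\,\kappa(w)\sum_r\alpha_{n_r}\Phi(n_r). \tag{11}$$

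Let $m_{i,r}\ge0$ be the largest integer strictly below $\alpha_{n_r}/D_i$, and put $n'=\sum_im_{i,r}$. If $n'\ge1$, Lemma 2(ii) gives $n'\alpha_{n'}\le\sum_im_{i,r}^2D_i<n'\alpha_{n_r}$. Hence $n'<n_r$ in all cases. The numbers

$$p_i^{(r)}=\sum_{h\le r}2^{h-r-1}\frac{m_{i,h}}{n_h}$$

therefore sum over $i$ to at most one, and

$$\sum_r\alpha_{n_r}\Phi(n_r)\le\sum_iw_i\sum_r\frac{\alpha_{n_r}}{1+n_rp_i^{(r)}}.$$

Fix $i$. By (10), the terms with $\alpha_{n_r}\le D_i$ sum to at most $4D_i/3$. If there are other terms, let $h$ be the first index with $\alpha_{n_h}>D_i$. Then $m_{i,h}\ge\alpha_{n_h}/(2D_i)$. For $r\ge h$, the term is at most

$$\frac{\alpha_{n_r}}{n_r}\cdot2^{r-h+1}\cdot\frac{2D_in_h}{\alpha_{n_h}}\le4D_i\,2^{h-r}.$$

So the inner sum is less than $10D_i$, and (11) gives $C_p\le800\,\kappa(w)C^*$.

*Upper bound in 2).* Discard streams of weight zero, and order the others so that $w_1\ge w_2\ge\cdots$. At most $N(s,t)$ streams have $N_i(s,t)>0$. Therefore

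$$C^*\ge\iint\sum_{i>N}w_i=\sum_iw_iA_i. \tag{12}$$

Fix integers $Q,R\ge2$, and form the groups $I_r=\{i:R^{r-1}\le i<R^r\}$. There are $J\le1+\log_RM$ nonempty groups. For $i\in I_r$, choose

$$p_i=\frac{\sqrt{w_i}}{J\beta_r},\qquad\beta_r=\sum_{k\in I_r}\sqrt{w_k}.$$

Lemma 2(iii) with $n=QR^r$ gives

$$\sum_{i\in I_r}w_ia(p_i)\le\sum_{i\in I_r}w_i\alpha_n+2J\beta_r^2\frac{\alpha_n}{n}.$$

For $i\in I_r$ we have $n\le QRi$, so Lemma 1 gives $\alpha_n\le A_{QRi}\le2QR\,A_i$. For the last term, take $m_i=\lfloor(Q+1)R^r\sqrt{w_i}/\beta_r\rfloor$ on $I_r$, and $m_i=0$ elsewhere. These integers sum to at least $n$, so Lemma 2(ii) gives

$$\beta_r^2\frac{\alpha_n}n\le\Big(1+\frac1Q\Big)^2\sum_{i\in I_r}w_iD_i.$$

Summing over the groups and using (12), we obtain

$$C_p\le\Big[2QR+2J\big(1+1/Q\big)^2\Big]C^*.$$

The choices $Q=\lceil\ln\ln M\rceil$ and $R=\lceil\ln M/(\ln\ln M)^3\rceil$ give the stated bound.

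*Lower bound in 2).* Take

$$Q=\lceil\ln\ln M\rceil,\qquad J=\Big\lfloor\frac{\ln(M/2)}{\ln(Q^4\ln M)}\Big\rfloor,\qquad R=Q^4J.$$

Then $J\sim\ln M/\ln\ln M$, and $2R^J\le M$ for large $M$. Form classes $h=1,\dots,J$, where class $h$ has $R^h$ streams of equal weight. Give class $h$ a total weight $W_h$ proportional to $(Q^2J)^{-h}$. The remaining streams have weight zero.

Given $p$, some class $r$ has total probability at most $1/J$. For each stream in each class $h\le r$, include instantaneous packets that cut $[0,1]$ into

$$k_h=QJ\,(R/Q)^{r-h}$$

equal parts. Giving each stream its own packets shows that

$$C^*\le\sum_{h\le r}\frac{W_h}{2k_h}+\sum_{h>r}\frac{W_h}2\le\frac{W_r}{2QJ}\cdot\frac{Q+1}{Q-1}.$$

This pattern satisfies $N(s,t)\le\Lambda(t-s)+2R^r$, where $\Lambda=Q^2JR^r/(Q-1)$. Put $x=1/(JR^r)$ and $v=-\Lambda\ln(1-x)$. Then $v\sim Q$, uniformly in $r$. Since $a$ is convex and nonincreasing,

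$$C_p\ge W_r\,a(x)\ge W_r\Big(1-\frac2J\Big)\iint e^{-v(t-s)}\ge W_r\Big(1-\frac2J\Big)\Big(\frac1v-\frac1{v^2}\Big).$$

Hence $C_p/C^*\ge(2-o(1))J$, uniformly in $p$. ∎

The unbounded loss in Theorem 3 cannot occur under the assumptions of [3]. There, deliveries have rate $\lambda P_\lambda$. The area bound $1/(2(1+z))$ and the Cauchy–Schwarz inequality then give $\Delta_w^*\ge(\sum_i\sqrt{w_i})^2/(2\lambda P_\lambda)$. By (2), the choice $p_i\propto\sqrt{w_i}$ is within a factor two of this bound, as in [6]. The loss also stays bounded under arbitrary dependence once feedback is available.

**Proposition 1.** *In any preemptive queue with instantaneous acknowledgements, sampling at each epoch a stream that maximizes $w_i\Delta_i(t)^2$ gives $\Delta_w\le60\,\Delta_w^*$.*

*Proof.* The rule is of the max-weight type used in [6]. Fix a realization and a horizon $\tau$, and consider the packets delivered by $\tau$. Under any labelling, the generation times of the packets of stream $i$ cut $[0,\tau]$ into pieces. Let $Y$ be the sum of $w_iG^2$ over all streams and pieces, where $G$ is the length of the piece.

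The area of a stream is $\sum G^2/2$ plus, for each of its packets, the service time multiplied by the length of the preceding piece. That service time is at most the length of the following piece. So the weighted area lies between $Y/2$ and $3Y/2$.

Let $Y$ refer to the rule and $Y^*$ to an optimal labelling. For a piece of stream $i$ under the rule, let $z$ count the optimal labelling's cuts of stream $i$ strictly inside the second half of the piece. Refining a partition decreases its sum of squares, so

$$Y^*\ge\sum\frac{w_iG^2}{4(z+1)}.$$

At each counted cut, the maximum used by the rule is at least $w_iG^2/4$. These maxima, summed over all delivered packets, are at most $Y$. Hence $\sum zw_iG^2\le4Y$. The Cauchy–Schwarz inequality now gives

$$Y^2\le\Big(\sum\frac{w_iG^2}{z+1}\Big)\Big(\sum(z+1)w_iG^2\Big)\le4Y^*\cdot5Y.$$

Thus $Y\le20Y^*$, and the weighted areas differ by a factor of at most $60$. ∎

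## IV. Conclusion

We studied a multi-stream preemptive queue without feedback, under arbitrary service times that do not depend on packet contents. For the total age, the fair random rule of Najm and Telatar has the best possible worst-case guarantee, $(1+q)/(1-q)$, among all schemes that code packet-sized samples and decode them exactly. Priorities can raise the unavoidable loss to $(2+o(1))\ln M/\ln\ln M$, although it stays bounded with feedback or with i.i.d. service.

These are worst-case statements. The service processes in the converse have long outages on many time scales, and for a particular law other schemes can improve on random selection. For unequal weights, we proved that random selection is exactly optimal over all networks, and optimal within an absolute constant over preemptive queues. We do not know whether $\rho_{\rm q}(w)=\rho_{\rm net}(w)$ for every $w$.
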